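# GAMMA-MINIMAX ESTIMATION OF A NORMAL MEAN VECTOR UNDER NON-CONVEX MOMENT RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a multivariate normal distribution with known covariance matrix is estimated under arbitrary squared error loss. The first and second moments of the prior are known only to lie in a compact set $K$, which need not be convex. The Γ-minimax estimator is unique, and a necessary and sufficient condition for it to be affine is proved. It is affine whenever the least favourable point of the convex hull of $K$ is a convex combination of points of $K$ within distance $3/8$ of it in the Fisher norm. This holds in every dimension, and it fails for every constant above $2/\pi$. When the prior mean lies in a closed set $V$ and the matrix of second moments is bounded by a given matrix, exact thresholds are found for symmetric pairs, for centred spheres in the norm defined by that matrix, and for every $V$ in dimension one.

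## §1. Introduction

Chen [2] determined the Γ-minimax estimator of a normal mean vector when Γ consists of the priors with mean in a closed convex set $V$ and matrix of second moments at most $M$. The estimator is affine and a normal prior is least favourable (see also [3]). Conclusions of this kind are known for convex compact moment sets in one-parameter exponential families with quadratic variance function (see [1]), and for Wasserstein balls around normal distributions [10]. They fit the saddle point theory of Verdú and Poor [14] for convex classes.

Convexity excludes natural kinds of prior information, such as a mean of known size and unknown sign, or a sparse mean. Even an interval for the mean together with a bound on the variance gives a non-convex set of moments. One cannot simply pass to the convex hull of the moments, because the least favourable normal prior of the enlarged problem need not be a mixture of priors in Γ. Solomon [11] treated uncertain prior means within the class of linear estimators. Fiechtner and Blanchet [5] recently gave examples in which affine rules are suboptimal in a related control problem. I know of no earlier criterion for the optimality of an affine estimator, among all estimators, under general non-convex moment restrictions. This paper gives one, and it shows that convexity is needed only on a fixed scale which does not depend on the dimension.

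The third section identifies the best affine estimator. The fourth section decides, for every compact moment set, whether this estimator is Γ-minimax. For finite unions of compact convex sets it also shows that the least favourable prior is normal or singular. The fifth section gives two dimension-free sufficient conditions. The first allows small gaps in an arbitrary moment set, and it contains the affine optimality result of [2] as the case of no gap. The second concerns the class of [2] without convexity. It allows large gaps, provided that they are spread over many directions and the means stay away from the boundary of their feasible ellipsoid. The sixth section contains exact thresholds and examples.

## §2. Notation and Preliminary Results

One observes $X\sim N(\theta,\Sigma)$ with $\theta\in\mathbf R^p$, and the loss is $(\theta-a)^TR(\theta-a)$. The matrices $\Sigma$ and $R$ are known and positive definite. Estimators are Borel functions, identified when they agree almost everywhere. Let $\varrho_\delta$ be the risk function of $\delta$, and put
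$$r(P,\delta)=\int\varrho_\delta\,dP,\qquad r(P)=\inf_\delta r(P,\delta).$$
Priors $P$ have finite second moments. The unique Bayes estimator is the posterior mean
$$\delta_P(x)=x+\Sigma\nabla\log f_P(x),$$
where $f_P$ is the marginal density of $X$. Hence $\delta_P$ determines $f_P$, and by Fourier transformation it determines $P$.

Put $T(P)=(m(P),M(P))=(\int\theta\,dP,\int\theta\theta^TdP)$. This pair belongs to the closed convex set
$$\mathcal T=\{(m,S)\mid S\ge mm^T\},$$
where symmetric matrices carry the positive semi-definite order. A *quadratic* is a polynomial of degree at most two. For $q(\theta)=c+b^T\theta+\theta^TA\theta$ and $t=(m,S)$ write
$$t[q]=c+b^Tm+\operatorname{tr}(AS),$$
so that $\int q\,dP=T(P)[q]$.

Throughout, $K\subset\mathcal T$ is non-empty and compact, and
$$\Gamma=\{P\mid T(P)\in K\}.$$
An estimator is Γ-minimax if it minimizes $\sup_{P\in\Gamma}r(P,\delta)$. Let $\mathcal C$ be the weak closure of the convex hull of Γ. It is weakly compact, since the second moments are bounded. Each $\varrho_\delta$ is non-negative and, by Fatou's lemma, lower semi-continuous. Therefore
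$$\sup_{P\in\Gamma}r(P,\delta)=\sup_{P\in\mathcal C}r(P,\delta).\tag{1}$$

**Lemma 1.** (i) *If $P_n\to P$ weakly and $T(P_n)\to(m,S)$, then $m(P)=m$ and $M(P)\le S$. If moreover $M(P)=S$, then $\int f\,dP_n\to\int f\,dP$ for every continuous $f$ of at most quadratic growth.*

(ii) *If $m(P)=m$ and $M(P)\le S$, then $P$ is a weak limit of priors with moments $(m,S)$.*

*Proof.* Part (i) follows from Fatou's lemma and uniform integrability. For (ii) let $\varepsilon\to0$ in
$$(1-\varepsilon)P+\varepsilon N\big(m,\;M(P)-mm^T+\varepsilon^{-1}(S-M(P))\big).\qquad\square$$

For a closed set $V$ and a positive definite matrix $M$ put
$$\Gamma(V,M)=\{P\mid m(P)\in V,\ M(P)\le M\},\qquad V_M=\{m\in V\mid m^TM^{-1}m\le1\},$$
and assume $V_M\neq\varnothing$. For convex $V$ this is the class of [2]. By Lemma 1 and [2, Lemma 1], it has the same closed convex hull $\mathcal C$ as the class given by $K=V_M\times\{M\}$. By (1) the two estimation problems coincide, and this $K$ is always used for $\Gamma(V,M)$. The substitution $\theta\mapsto M^{-1/2}\theta$ changes $\Sigma$, $R$ and $V$ and reduces the problem to $M=I$.

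Finally, $\gamma=N(0,I)$, and $\varphi$, $\Phi$ denote the univariate standard normal density and distribution function.

## §3. Normal Priors and the Best Affine Estimator

For $t=(m,S)\in\mathcal T$ put $C=S-mm^T$ and $N_t=N(m,C)$. The Bayes estimator and the Bayes risk of $N_t$ are
$$\delta_t(x)=x-\Sigma(\Sigma+C)^{-1}(x-m),\qquad g(t)=\operatorname{tr}R\big(\Sigma-\Sigma(\Sigma+C)^{-1}\Sigma\big).$$
The function $g$ is continuous, and it is non-decreasing in $C$. If $\delta$ is affine, then $\varrho_\delta$ is a quadratic and
$$t[\varrho_\delta]=r(N_t,\delta)\ge g(t),$$
with equality only for $\delta=\delta_t$. The next lemma is the usual saddle point argument (compare [14]).

**Lemma 2.** *The function $g$ has a unique maximizer $\tilde t=(\tilde m,\tilde S)$ on $\operatorname{conv}K$. The estimator $\tilde\delta=\delta_{\tilde t}$ has maximum Bayes risk $g(\tilde t)$ over Γ. Every other affine estimator has a larger maximum Bayes risk.*

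*Proof.* For affine $\delta$ the maximum Bayes risk is the maximum of $t[\varrho_\delta]$ over $\operatorname{conv}K$. It exceeds $g(\tilde t)$ if $\tilde t$ is a maximizer and $\delta\ne\delta_{\tilde t}$.

Take $t\in\operatorname{conv}K$ and $0<s<1$. Put $t_s=(1-s)\tilde t+st$, and let $\varrho_s$ be the risk function of $\delta_{t_s}$. Then
$$g(\tilde t)\ge g(t_s)=(1-s)\,\tilde t[\varrho_s]+s\,t[\varrho_s]\ge(1-s)g(\tilde t)+s\,t[\varrho_s].$$
Thus $t[\varrho_s]\le g(\tilde t)$, and $s\to0$ gives $t[\varrho_{\tilde\delta}]\le g(\tilde t)$. So $\tilde\delta$ is the unique best affine estimator, and it determines $\tilde t$. $\square$

Write $\tilde N=N_{\tilde t}$, and call $\tilde t$ the *least favourable point* of $\operatorname{conv}K$. For $\Gamma(V,M)$ one has $\tilde t=(\tilde m,M)$, and $\tilde m$ is the stationary point of [2, Theorem 2] for the convex set $\operatorname{conv}V_M$.

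## §4. The Basic Characterization of the Γ-Minimax Estimator

The first theorem is a version of the classical minimax theorem (see [9], Chapter 4). The second decides when its solution is affine. The duality used there is of the kind that underlies Strassen's theorem [12], with quadratics in place of affine functions.

**Theorem 1.** *The function $r(P)$ has a unique maximizer $P^*$ on $\mathcal C$. The estimator $\delta^*=\delta_{P^*}$ is the unique Γ-minimax estimator, and its maximum Bayes risk is $r(P^*)$.*

*Proof.* Truncation of $\delta_P(x)-x$ shows that $r(P)$ is the infimum of $r(P,\delta)$ over the estimators with $\delta(x)-x$ bounded. These have bounded continuous risk functions. So $r(P)$ is weakly upper semi-continuous and has a maximizer $P^*$ on $\mathcal C$.

For $P\in\mathcal C$ let $\delta_s$ be the Bayes estimator of $(1-s)P^*+sP$. As in Lemma 2,
$$r(P^*)\ge(1-s)r(P^*)+s\,r(P,\delta_s).$$
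Since $\delta_s\to\delta^*$ pointwise as $s\to0$, Fatou's lemma gives $r(P,\delta^*)\le r(P^*)$. By (1), every other estimator $\delta$ has maximum Bayes risk at least $r(P^*,\delta)>r(P^*)$. Thus $\delta^*$ is the unique Γ-minimax estimator, and it determines $P^*$. $\square$

**Theorem 2.** *The following statements are equivalent.*

(a) *$\delta^*$ is affine.*

(b) *$\delta^*=\tilde\delta$ and $P^*=\tilde N$.*

(c) *$\tilde N\in\mathcal C$.*

(d) *For every finite family of quadratics $q_j$,*
$$\max_j t[q_j]\ge0\ \text{ for all }t\in K\quad\Longrightarrow\quad\int\max_jq_j\,d\tilde N\ge0.\tag{2}$$

*If they fail, the Γ-minimax risk is strictly smaller than $g(\tilde t)$.*

*Proof.* If $\delta^*$ is affine, Lemma 2 gives $\delta^*=\tilde\delta$. Then $P^*=\tilde N$, because a Bayes estimator determines its prior. So (a) implies (b), and (b) implies (c). Under (c), by (1), every estimator has maximum Bayes risk at least $r(\tilde N)=g(\tilde t)$. This gives (a). The last assertion follows from Lemma 2.

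Assume (c), and choose $P_n\in\operatorname{conv}\Gamma$ converging weakly to $\tilde N$. Along a subsequence, $T(P_n)\to(\tilde m,S)\in\operatorname{conv}K$ with $S\ge\tilde S$. By monotonicity $(\tilde m,S)$ also maximizes $g$, so $S=\tilde S$. Under the hypothesis of (2), every $P\in\Gamma$ satisfies
$$\int\max_jq_j\,dP\ge\max_jT(P)[q_j]\ge0.$$
The integral is therefore non-negative for each $P_n$, and Lemma 1 (i) gives (d).

Now suppose that $\tilde N\notin\mathcal C$. By separation there is a bounded continuous $f$ with
$$\int f\,d\tilde N<0<\inf_{P\in\mathcal C}\int f\,dP.$$
Put $\Lambda(t)=\inf\{\int f\,dP\mid T(P)=t\}$ on $\mathcal T$, and $\Lambda=+\infty$ elsewhere. This function is convex, bounded below, and positive on $K$.

It is also lower semi-continuous. Indeed, if $t_n\to t$ in $\mathcal T$, nearly optimal priors for $t_n$ have a weak limit point $P$. By both parts of Lemma 1, $P$ is a weak limit of priors with moments $t$. Hence $\int f\,dP\ge\Lambda(t)$.

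Thus $\Lambda$ is the supremum of its affine minorants. Each of them has the form $t\mapsto t[q]$ for a quadratic $q$, and evaluation at $t=(\theta,\theta\theta^T)$ shows that $q\le f$. By compactness of $K$, finitely many of these quadratics satisfy $\max_jt[q_j]>0$ on $K$. But $\int\max_jq_j\,d\tilde N\le\int f\,d\tilde N<0$, so (d) fails. $\square$

The next theorem describes the remaining case. It is an analogue of Feldman's alternative [4] between normal and discrete least favourable priors under bounds on even moments.

**Theorem 3.** *Let $K$ be a finite union of compact convex sets. If $\delta^*$ is not affine, then $P^*$ is concentrated on a Lebesgue null set. For $p=1$ it is then discrete, with finitely many atoms in each bounded interval.*

*Proof.* Jensen's inequality for the posterior distribution gives
$$\exp\{\tfrac12(x-\delta^*(x))^T\Sigma^{-1}(x-\delta^*(x))\}\le\text{const}/f_{P^*}(x).$$
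Since $-\log f_{P^*}(x)=O(1+|x|^2)$, the estimator $\delta^*$ grows at most linearly. Therefore $\varrho=\varrho_{\delta^*}$ is real analytic.

It is not a quadratic. Otherwise $t=T(P^*)$ would satisfy
$$r(N_t,\delta^*)=r(P^*,\delta^*)\le r(P^*,\delta_t)=g(t),$$
which forces $\delta^*=\delta_t$.

Let $\mathcal C_i$ be the compact convex sets of priors belonging to the pieces of $K$. Then $\mathcal C$ is the convex hull of their union. So $P^*$ is a finite mixture of priors $P_i\in\mathcal C_i$, each maximizing $\int\varrho\,dP$ over $\mathcal C$. By Lemma 1, membership in $\mathcal C_i$ depends only on $T(P)$.

Fix a ball $B$. Let $q$ be a least squares approximation of $\varrho$ by quadratics in $L^2(P_i|_B)$, and put $h=(\varrho-q)1_B$. For small $\varepsilon$ the priors $(1\pm\varepsilon h)P_i$ have the moments of $P_i$. Maximality gives
$$0=\int h\varrho\,dP_i=\int h^2\,dP_i.$$
So on $B$ the prior $P_i$ is concentrated on the zero set of the non-zero analytic function $\varrho-q$. This proves both assertions. $\square$

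## §5. Geometric Conditions for an Affine Γ-Minimax Estimator

Gaps in $K$ are measured by
$$d(t)=\sup\{t[q]-\tilde t[q]\mid q\text{ a quadratic},\ \operatorname{Var}_{\tilde N}q\le1\}\in[0,\infty].$$
Suppose that $\tilde N$ has a non-singular covariance matrix $\tilde C$, and put $Z=\tilde C^{-1/2}(\theta-\tilde m)$. For symmetric $A$ the variance of $b^TZ+Z^TAZ$ under $\tilde N$ is $|b|^2+2\|A\|_F^2$. Hence
$$d(t)^2=|E_tZ|^2+\tfrac12\|E_tZZ^T-I\|_F^2,\tag{3}$$
where $E_t$ refers to any prior with moments $t$. Thus $d(t)$ is the length of $t-\tilde t$ in the Fisher information norm at $\tilde N$.

Two lemmas are needed. The first uses the Fourier method familiar from Haagerup [6]. The second is a relative of Jung's theorem on enclosing balls.

**Lemma 3.** *If $Q$ is a quadratic function of a normal vector, then $E|Q|\ge\beta\sqrt{\operatorname{Var}Q}$, where*
$$\beta=\frac{\sqrt2}{\pi}\int_0^\infty(1+x^2)^{-5/4}dx=\frac{B(1/2,3/4)}{\pi\sqrt2}=0.539\ldots$$

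*Proof.* Write $Q=c+\sum_k(a_kG_k^2+b_kG_k)$ with independent standard normal $G_k$. The $k$-th summand has variance $v_k=2a_k^2+b_k^2$. The modulus of its characteristic function is
$$(1+4a_k^2s^2)^{-1/4}\exp\Big(-\frac{b_k^2s^2}{2(1+4a_k^2s^2)}\Big)\le(1+2v_ks^2)^{-1/4},$$
by $e^{-x/4}\le(1+x)^{-1/4}$. Hence $|Ee^{isQ}|\le(1+2s^2\operatorname{Var}Q)^{-1/4}$, and
$$E|Q|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}Ee^{isQ}}{s^2}\,ds\ge\frac{2\sqrt{2\operatorname{Var}Q}}{\pi}\int_0^\infty\frac{1-(1+x^2)^{-1/4}}{x^2}\,dx.$$
Integration by parts completes the proof. $\square$

**Lemma 4.** *Let $c_j+\langle u_j,y\rangle$ be finitely many affine functions on a Euclidean space, and let $\rho>0$. Suppose that $0$ is a convex combination of points $y$ with $|y|\le\rho$ and $\max_j(c_j+\langle u_j,y\rangle)\ge0$. Then there are indices $i,j$, possibly equal, with*
$$c_i+c_j+\sqrt2\,\rho\,|u_i-u_j|\ge0.$$

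*Proof.* Put $f(v)=\max_j(c_j+\rho|u_j-v|)$. Each of the given points satisfies $f(v)\ge-\langle v,y\rangle$, so averaging gives $f\ge0$.

Let $v$ minimize $f$, and let $J$ be the set of indices attaining $f(v)$. If $u_j=v$ for some $j\in J$, then $c_j\ge0$ and we take $i=j$. Otherwise fix $i\in J$. Some $j\in J$ satisfies $\langle u_i-v,u_j-v\rangle\le0$, for otherwise a small move of $v$ towards $u_i$ would decrease $f$. Consequently
$$|u_i-v|+|u_j-v|\le\sqrt2\,|u_i-u_j|.$$
The assertion follows on adding the two expressions for $f(v)\ge0$. $\square$

**Theorem 4.** *Let $p$, $\Sigma$, $R$ and the compact set $K$ be arbitrary.*

(i) *If $\tilde t$ is a convex combination of points $t\in K$ with $d(t)\le3/8$, then $\tilde\delta$ is the unique Γ-minimax estimator and $P^*=\tilde N$.*

(ii) *If $K$ consists of two points with midpoint $\tilde t$, and $d>1$ at these points, then no affine estimator is Γ-minimax.*

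*Proof.* (i) Let $H\subset L^2(\tilde N)$ be the Euclidean space of quadratics with mean zero. If $d(t)<\infty$, the functional $q\mapsto t[q]-\tilde t[q]$ vanishes on quadratics of variance zero. It is therefore represented by a vector $y_t\in H$ with $|y_t|=d(t)$, and $y_t$ depends affinely on $t$.

Let the $q_j$ satisfy the hypothesis of (2). Put $c_j=\tilde t[q_j]$ and $u_j=q_j-c_j\in H$, so that $t[q_j]=c_j+\langle u_j,y_t\rangle$. Lemma 4 applies with $\rho=3/8$, and $\sqrt2\rho<\beta$. For the resulting pair of indices Lemma 3 gives
$$\int\max(q_i,q_j)\,d\tilde N=\frac{c_i+c_j}2+\frac12\int|q_i-q_j|\,d\tilde N\ge\frac{c_i+c_j+\beta|u_i-u_j|}2\ge0.\tag{4}$$
So (2) holds, and Theorem 2 applies.

(ii) Denote the two points by $t_\pm$. Choose a quadratic $q$ with $\tilde t[q]=0$, variance at most one, and $b=t_+[q]>1$. Then $t_\pm[\pm q-b]=0$, whereas $\int(|q|-b)\,d\tilde N<0$. So (2) fails. $\square$

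Part (ii) shows that $d$ gives the correct scale in every direction. Example 2 shows that $3/8$ cannot be replaced by any number above $2/\pi$. I have not determined the best constant.

**Corollary 1.** *Consider $\Gamma(V,I)$ with $V$ closed, and put $\sigma^2=1-|\tilde m|^2$. The estimator $\tilde\delta$ is Γ-minimax if $\sigma=0$, or if $\tilde m$ is a convex combination of points $y\in V_I$ with*
$$\frac{|y-\tilde m|^2}{\sigma^2}+\frac{2\langle\tilde m,y-\tilde m\rangle^2}{\sigma^4}\le\frac9{64}.\tag{5}$$
*In particular it is Γ-minimax for every convex $V$, and for every $V$ contained in the ball $|m|\le1/6$.*

*Proof.* If $\sigma=0$, then $\tilde m$ is an extreme point of the unit ball, so $\tilde m\in V$ and Theorem 4 applies.

Otherwise $\tilde C^{-1}=I+\tilde m\tilde m^T/\sigma^2$. For $t=(y,I)$ put $W=\tilde C^{-1/2}(y-\tilde m)$ and $b=\tilde C^{-1/2}\tilde m$. Then $E_tZ=W$ and $E_tZZ^T-I=-(Wb^T+bW^T)$. By (3),
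$$d(t)^2=|W|^2(1+|b|^2)+\langle W,b\rangle^2,$$
which is the left side of (5). For convex $V$ take $y=\tilde m$. In the last case use $|y-\tilde m|\le1/3$ and $|\tilde m|\le1/6$. $\square$

In the next theorem the distances from $\tilde m$ need not be small. Only the variance in each single direction has to be small. Unlike the dimension-free comparison theorem for the convex order [13], the argument must reproduce the second moments of every component as well as its mean.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is a $\lambda(\varepsilon)>0$, independent of $p$, $\Sigma$, $R$ and $V$, with the following property for the class $\Gamma(V,I)$. Suppose that $\tilde m=\sum_iw_iy_i$ is a convex combination of points $y_i\in V$ with $|y_i|\le1-\varepsilon$ and*
$$\sum_iw_i(y_i-\tilde m)(y_i-\tilde m)^T\le\lambda(\varepsilon)I.$$
*Then $\tilde\delta$ is the unique Γ-minimax estimator.*

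*Proof.* Write $m=\tilde m$, $\lambda=\lambda(\varepsilon)$, $\eta=\varepsilon/4$ and $a=1-\varepsilon/2$. Put $z_i=m+(1+\eta)(y_i-m)$. Then $|z_i|\le a$, and under the weights $w_i$ these points have mean $m$ and covariance matrix $D\le2\lambda I$. Norms of functions refer to $\gamma$.

(i) *An approximate decomposition of $\tilde N$.* For $|z|<1$ let $h_z$ be the density of $N(z,I-zz^T)$ with respect to $\gamma$. Let $H_k$ be the monic Hermite polynomials for $\varphi$. Their generating function gives
$$h_z(\theta)=\sum_{k\ge0}\frac{H_k(1)\,|z|^k}{k!}\,H_k\Big(\frac{\langle z,\theta\rangle}{|z|}\Big),\qquad h_0=1.$$
Mehler's formula then yields
$$\int h_zh_{z'}\,d\gamma=\psi(\langle z,z'\rangle),\qquad\psi(s)=\sum_{k\ge0}\frac{H_k(1)^2}{k!}s^k=\frac{e^{s/(1+s)}}{\sqrt{1-s^2}}.$$

Put $\bar h=\sum_iw_ih_{z_i}$, and let $Y,Y'$ be independent with law $\Pr(Y=z_i)=w_i$. Both $\langle Y,Y'\rangle$ and $\langle Y,m\rangle$ have mean $|m|^2$. Their variances are $2m^TDm+\operatorname{tr}D^2\le4\lambda$ and $m^TDm\le2\lambda$, since $|m|^2+\operatorname{tr}D\le1$. With $L=\max_{|s|\le a^2}|\psi''(s)|$, Taylor's formula gives
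$$\|\bar h-h_m\|_2^2=E\psi(\langle Y,Y'\rangle)-2E\psi(\langle Y,m\rangle)+\psi(|m|^2)\le4L\lambda.$$

If $e$ is a unit vector with $m=|m|e$, then
$$h_m(\theta)\ge\exp\Big(-\frac{(|\langle e,\theta\rangle|+1)^2}{2(1-a^2)}\Big).$$
Hence $\gamma(h_m<s)\le\omega(s)$, where $\omega$ depends only on $\varepsilon$ and $\omega(s)\to0$ as $s\to0$. By Chebyshev's inequality the set $A=\{\bar h>(1+\eta/2)h_m\}$ satisfies
$$\gamma(A)\le\omega(s)+\frac{16L\lambda}{(\eta s)^2}\qquad\text{for all }s>0.\tag{6}$$

(ii) *A comparison of norms.* Every quadratic satisfies $\|q\|_2\le3\|q\|_1$ by Lemma 3, and $\|q\|_4\le3\|q\|_2$ by Gaussian hypercontractivity ([8], Chapter 5). Fix $s_0>0$ with $\omega(s_0)\le1/36$. Splitting at $h_m=s_0$ gives
$$\|q\|_1\le s_0^{-1}\int|q|\,d\tilde N+\tfrac16\|q\|_2.$$
Together these inequalities give
$$\|q\|_4\le18s_0^{-1}\int|q|\,d\tilde N.\tag{7}$$
By (6), $\lambda$ can be chosen, depending only on $\varepsilon$, so that
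$$36\,s_0^{-1}\psi(a^2)^{1/2}\gamma(A)^{1/4}\le\eta/2.\tag{8}$$

(iii) *Verification of (2).* Abbreviate $(y,I)[q]$ to $y[q]$. Take a family satisfying the hypothesis of (2), with pointwise maximum $f$. For each $i$ choose a member $q_i$ with $y_i[q_i]\ge0$. Put
$$\bar q=\sum_iw_iq_i,\qquad k_i=q_i-\bar q,\qquad F=f-\bar q\ge0.$$
Then $k_i\le F$ and $\sum_iw_ik_i=0$, so $\sum_iw_i|k_i|\le2F$. Since $y[q]$ is affine in $y$,
$$(1+\eta)\sum_iw_i\,y_i[k_i]=\sum_iw_i\,z_i[k_i]=\int\sum_iw_ih_{z_i}k_i\,d\gamma.$$
The integral over the complement of $A$ is at most $(1+\eta/2)\int F\,d\tilde N$. By Hölder's inequality, (7) and (8), the integral over $A$ is at most
$$\psi(a^2)^{1/2}\gamma(A)^{1/4}\sum_iw_i\|k_i\|_4\le\frac\eta2\int F\,d\tilde N.$$
Therefore $\sum_iw_i\,y_i[k_i]\le\int F\,d\tilde N$, and
$$0\le\sum_iw_i\,y_i[q_i]=m[\bar q]+\sum_iw_i\,y_i[k_i]\le\int f\,d\tilde N.$$
Theorem 2 completes the proof. $\square$

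## §6. Special Sets of Means

The two theorems of this section concern $\Gamma(V,I)$, with arbitrary $\Sigma$ and $R$. If $0\in\operatorname{conv}V_I$, monotonicity of $g$ gives
$$\tilde m=0,\qquad\tilde N=\gamma,\qquad\tilde\delta(x)=(\Sigma+I)^{-1}x.$$
In [2, Corollary 2] this estimator is shown to be Γ-minimax when $0\in V$. The next theorem shows how far from the origin $V$ may be.

For $p\ge2$ let $\chi$ be distributed as $|\theta|$ under $\gamma$. Define $\tau>0$ and $a_p<1$ by
$$E\min(\chi,\tau)^2=1,\qquad a_p=E\min(\chi,\tau).$$
For example, $a_2=\sqrt{2\pi}\,\big(\Phi(\sqrt{2\log2})-\tfrac12\big)=0.953\ldots$

**Theorem 6.** *Let $0\in\operatorname{conv}V_I$.*

(i) *The estimator $\tilde\delta$ is Γ-minimax if $0$ is a convex combination of points of $V$ with $|m|^2\le1/\pi$, or of two points of $V$ with $|m|^2\le2/\pi$.*

(ii) *If $p\ge2$ and $|m|>a_p$ for all $m\in V$, then no affine estimator is Γ-minimax.*

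(iii) *Let $0<a\le1$. For $V=\{\pm ae\}$ with $|e|=1$, the Γ-minimax estimator is affine if and only if $a^2\le2/\pi$. For $V=\{m\mid|m|=a\}$ with $p\ge2$, it is affine if and only if $a\le a_p$.*

*Proof.* (i) Let the $q_j$ satisfy the hypothesis of (2). Put $c_j=\int q_j\,d\gamma$, and let $\langle u_j,\theta\rangle$ be the linear part of $q_j$. Then $(y,I)[q_j]=c_j+\langle u_j,y\rangle$. By symmetry of $\gamma$,
$$\int|q_i-q_j|\,d\gamma\ge\int|\langle u_i-u_j,\theta\rangle|\,d\gamma=\sqrt{2/\pi}\,|u_i-u_j|.$$
Lemma 4 with $\rho=1/\sqrt\pi$ and the argument of (4) prove the first claim.

In the second case both points lie on a line $\mathbf Re$ with $|e|=1$. For $|y|\le\sqrt{2/\pi}$ the prior
$$\big(1+\sqrt{\pi/2}\;y\operatorname{sign}\langle e,\theta\rangle\big)\gamma\tag{9}$$
has moments $(ye,I)$ and depends affinely on $y$. Hence $\gamma\in\mathcal C$.

(ii) Put $b=\min_{V_I}|m|>a_p$. If $P$ has moments $(y,I)$ with $y\in V_I$, and $u=y/|y|$, then
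$$\int(\tau-|\theta|)_+^2\,dP\le\int(\tau-\langle u,\theta\rangle)^2\,dP\le\tau^2-2\tau b+1.$$
The first integrand is bounded and continuous, so the bound extends to $\mathcal C$. For $P=\gamma$ the left side equals $\tau^2-2\tau a_p+1$. Thus $\gamma\notin\mathcal C$.

(iii) For the pair, sufficiency follows from (i). Necessity follows from (2) applied to $\pm\langle e,\theta\rangle-a$.

For the sphere, necessity follows from (ii). For sufficiency let $(U,U')$ be a uniformly distributed orthonormal pair independent of $\chi$. Put $\xi=\min(\chi,\tau)$ and
$$\theta=\xi U+\sqrt{\chi^2-\xi^2}\;U'.$$
This vector is rotation invariant with length $\chi$, so its law is $\gamma$. Its conditional law $P_u$ given $U=u$ has mean $a_pu$ and second moment matrix
$$uu^T+(p-1)\frac{I-uu^T}{p-1}=I.$$
For $a\le a_p$ the priors $(a/a_p)P_u+(1-a/a_p)\gamma$ belong to Γ, and their average over $u$ is $\gamma$. Under the hypothesis of (2), each of them gives $\max_jq_j$ a non-negative integral. Hence so does $\gamma$. $\square$

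In dimension one the question can be settled for every closed $V$. If $V_I$ contains $0$ or lies on one side of $0$, then $\tilde m$ is its point nearest to $0$, and $\delta^*=\tilde\delta$. Up to reflection, the remaining case is the following.

**Theorem 7.** *Let $p=1$ and $0\notin V$. Let $-a<0<b$ be the points of $V_I$ nearest to $0$ on the two sides, with $a\le b$, and put $w=a/(a+b)$. Define $0\le s_1<1<s_2\le\infty$ by*
$$s_1\varphi(s_1)=s_2\varphi(s_2),\qquad\Phi(s_2)-\Phi(s_1)=w.$$
*The Γ-minimax estimator is affine if and only if*
$$\frac{ab}{a+b}\le\varphi(s_1)-\varphi(s_2).\tag{10}$$

*Proof.* The first equation defines $s_2$ as a decreasing function of $s_1$. As $s_1$ runs from $0$ to $1$, the difference $\Phi(s_2)-\Phi(s_1)$ decreases continuously from $1/2$ to $0$. So $s_1$ and $s_2$ are well defined. The integrals of $1$, $\theta$, $\theta^2$ over $[s_1,s_2]$ with respect to $\gamma$ are $w$, $\kappa=\varphi(s_1)-\varphi(s_2)$, and $w$. Condition (10) reads $wb\le\kappa$.

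If it holds, put $\alpha=wb/\kappa$ and $h=\alpha1_{[s_1,s_2]}+(1-\alpha)w$. The priors $h\gamma/w$ and $(1-h)\gamma/(1-w)$ have moments $(b,1)$ and $(-a,1)$. Their mixture with weights $w$ and $1-w$ is $\gamma$, so $\gamma\in\mathcal C$.

Conversely, put
$$q(\theta)=\theta-\frac{\theta^2+s_1s_2}{s_1+s_2},\qquad c=\frac{1+s_1s_2}{s_1+s_2},$$
with $q(\theta)=\theta$ and $c=0$ when $s_2=\infty$. Then $q$ is positive exactly on $(s_1,s_2)$, and $(y,1)[q]=y-c$. Let $l$ be the affine function which agrees with $(y-c)_+$ at $-a$ and $b$. By convexity $(y-c)_+\ge l(y)$ outside $(-a,b)$. So the pair $q-l$, $-l$ satisfies the hypothesis of (2). If $\delta^*$ is affine, it follows that
$$\kappa-wc=\int q_+\,d\gamma\ge l(0)\ge w(b-c),$$
which is (10). $\square$

The first example below concerns a sparse prior mean and shows that Theorem 5 needs $\varepsilon>0$. The second bounds the constant in Theorem 4. The third treats a restriction on the variance.

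**Example 1.** Let $\Sigma=R=M=I$, $p\ge2$, $0<a\le1$ and $V=\{ae_1,\dots,ae_p\}$. Thus exactly one unknown coordinate has a non-zero prior mean. By symmetry and uniqueness, $\tilde m=(a/p)(1,\dots,1)^T$. The uniform distribution on $V$ has covariance matrix at most $I/p$. For every $a<1$, Theorem 5 shows that $\tilde\delta$ is exactly Γ-minimax as soon as $p\ge1/\lambda(1-a)$.

For $a=1$ every prior in $\mathcal C$ is concentrated on the union of the hyperplanes $\theta_i=1$, whereas $\tilde N$ is non-singular. So no affine estimator is Γ-minimax, whatever $p\ge2$ is.

**Example 2.** Let $p=2$, $\Sigma=R=M=I$ and $V=\{(\mu,\pm s)\}$, where $0<\mu<1$ and $0<s\le\sigma=\sqrt{1-\mu^2}$. By symmetry $\tilde m=(\mu,0)$, and both points of $K$ have $d=s/\sigma$. Define $z>0$, $c$ and $s_0$ by
$$\mu(2\Phi(z)-1)=2\sigma\varphi(z),\qquad c=\mu+\sigma z,\qquad s_0=\sqrt{2/\pi}\,(2\Phi(z)-1).$$
Then $\delta^*$ is affine if and only if $s\le s_0$.

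To see this, put $h=\operatorname{sign}(\theta_2(c-\theta_1))$. Under $\tilde N$ this function is orthogonal to $1$, $\theta_1$, $\theta_1^2$, $\theta_2^2$ and $\theta_1\theta_2$, and $\int h\theta_2\,d\tilde N=s_0$. For $s\le s_0$ the priors $(1\pm(s/s_0)h)\tilde N$ belong to Γ and have average $\tilde N$. For $s>s_0$ take $q=\theta_2(1-\theta_1/c)$. Then $\int|q|\,d\tilde N=\int hq\,d\tilde N=s_0$, so the pair $\pm q-s$ violates (2).

As $\mu\to1$ one has $z\to0$ and
$$\frac{s_0}\sigma=\sqrt{\frac2\pi}\;\frac{2\varphi(z)}\mu\longrightarrow\frac2\pi.$$
Hence Theorem 4 (i) is false for every constant above $2/\pi$.

**Example 3.** Let $p=1$ and $a,v>0$. Consider all priors with mean in $[-a,a]$ and variance at most $v$. By Lemma 1 we may take $K=\{(m,m^2+v)\mid|m|\le a\}$, and then $\tilde N=N(0,a^2+v)$. The estimator
$$\tilde\delta(x)=\frac{a^2+v}{a^2+v+\Sigma}\,x$$
is Γ-minimax if and only if
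$$a^2\le\frac{2v}{\pi-2}.$$

Indeed, this inequality says that $a\le\int|\theta|\,d\tilde N$. If it holds, a rescaling of (9) writes $\tilde N$ as the average of two priors with moments $(\pm a,a^2+v)$. If it fails, consider the two quadratics $\pm\theta+(v-\theta^2)/a$. At the point $(m,m^2+v)$ of $K$ the larger of their values is $|m|-m^2/a\ge0$. The integral of their maximum under $\tilde N$ is $\int|\theta|\,d\tilde N-a<0$, so (2) fails. For comparison, see [7] for the convex class with fixed mean and variance, where the linear rule is always Γ-minimax.
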